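# Fully Dynamic Online Selection with Hidden Activity Times: A Cube-Root Law for Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online selection under a matroid constraint when each selected element occupies the constraint for a limited *activity time*, which the algorithm learns only when the element leaves. Without departures, every matroid has an Online Contention Resolution Scheme (OCRS) with constant selectability, and this guarantee has been claimed to survive departures. Our main result is that the optimal selectability for matroids of rank $r$ is instead $\Theta(r^{-1/3})$. If every resource has capacity $k$, it is $\Theta(r^{-1/(k+2)})$, with absolute constants. Both bounds hold for adversarial and for independent stochastic activity times, and our scheme runs in polynomial time. We then turn to prophet inequalities. No constant competitive ratio is possible for graphic matroids, even if all activity times are known in advance. A polylogarithmic loss is achievable for every packing constraint, against a prophet who foresees the weights.

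## 1 Introduction

Consider a help desk whose agents have different skills. Tickets arrive over time, and each must be admitted or declined immediately. An agent can hold $k$ open tickets. An open ticket may be handed to another qualified agent, but it cannot be dropped, and nobody knows how long it will stay open. Suppose that, at every moment, the expected demand fits the capacity of the desk. What probability of admission can the desk promise to every ticket?

For $k=1$, the sets of tickets that can be open together form a matroid. For general $k$, they form its $k$-fold union. If tickets never close, the question is answered by *Online Contention Resolution Schemes* (OCRSs) (Feldman, Svensson, and Zenklusen 2016). The desk can then promise $1/2$ (Lee and Singla 2018), and the promise tends to $1$ as $k$ grows, whatever the rank (Alon et al. 2025).

Avadhanula et al. (2023) introduced *fully dynamic online selection*, in which selected elements leave. Their main theorem states that a greedy OCRS keeps its guarantee in this setting, through a reduction that only needs to know which elements are currently active. For matroids, this would give selectability $1/4$. However, their proof applies the static guarantee to a point of the temporal polytope, and such a point need not lie in the static polytope. Their direct arguments for rank-one matroids and matchings are unaffected. We show that the conclusion fails for general matroids, and we determine the correct guarantee.

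### 1.1 Our Contributions

**The optimal OCRS for hidden activity times.** Let $\alpha(r,k)$ be the best selectability that can be guaranteed for $k$-fold unions of matroids of rank at most $r$, when activity times are hidden until they end. Theorems 1 and 2 show that, for all $r,k\ge1$,

$$\tfrac1{24}\,r^{-1/(k+2)}\;\le\;\alpha(r,k)\;\le\;15\,r^{-1/(k+2)}.$$

This holds when activity times are fixed by an oblivious adversary. It also holds when they are drawn independently from known distributions. In particular, the answer for matroids is $\Theta(r^{-1/3})$, and a constant guarantee is possible exactly when $k=\Omega(\log r)$. The impossibility already holds for graphic matroids and for the help desk above.

The exponent has a short explanation for $k=1$. If elements are sampled at rate $b$, the expected excess of the sample's size over its rank is $O(b^2r)$. Hence only a flat of rank $O(b^2r)$ needs protection at any moment. When $b^3r$ is small, such a flat usually contains no sampled element. The difficulty is that the flat can change arbitrarily between steps. We handle this by giving priority to the elements that have been protected the longest.

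**Prophet inequalities with departures.** An OCRS competes with a fractional relaxation, so a constant might still be possible against the true offline optimum. Theorem 3 rules this out. On graphic matroids with $m$ elements and known, deterministic activity times, every online algorithm can be forced to lose a factor $\Omega((\log m/\log\log m)^{1/3})$. Thus the matroid prophet inequality of Kleinberg and Weinberg (2012) does not extend to departures.

Theorem 4 shows that, even with hidden activity times, a loss of $O(\log^2m/\log\log m)$ suffices against a prophet who foresees the weights. This holds for every packing constraint. Contention resolution and prophet inequalities have the same optimal constant for static matroids, but hidden activity times separate them exponentially.

### 1.2 Related Work

Contention resolution schemes are due to Chekuri, Vondrák, and Zenklusen (2014), and their online version to Feldman, Svensson, and Zenklusen (2016). We use the latter's procedure for finding a set to protect. We also use two devices from Alon et al. (2025): parallel copies for $k$-fold unions, and a count of the vertices that can have two selected edges in a forest.

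Constant guarantees for reusable resources are known for matchings, capacity constraints, and products that use boundedly many resources (Dickerson et al. 2018; Feng, Niazadeh, and Saberi 2022; Baek and Ma 2022). Aminian, Niazadeh, and Nuti (2026) obtain $1/2$ for a class containing the graphic matroids, under *stationary* Poisson arrivals. Theorem 2 shows that no constant guarantee against the relaxation survives without stationarity. The dynamic schemes of Feldman et al. (2026) may revise their output, whereas our selections are irrevocable.

The closest analogue of our main result is in load balancing. For temporary tasks of unknown duration, each assigned irrevocably to an eligible machine, the optimal ratio on $n$ machines is $\Theta(\sqrt n)$ (Azar, Broder, and Karlin 1994; Azar et al. 1997). Our priority rule is a matroid counterpart of the Robin Hood rule of Azar et al. (1997), which ranks overloaded machines by how long they have been overloaded.

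For static packing constraints, Rubinstein (2016) gave a polylogarithmic prophet inequality. Zhang (2026) obtained $O(\log^2m/\log\log m)$, and Rubinstein and Singla (2026) proved a $\tilde\Omega(\log^2m)$ lower bound. Theorem 4 extends Zhang's argument to hidden activity times. Theorem 3 uses departures to embed the hard instance of Babaioff, Immorlica, and Kleinberg (2007), which is not a matroid, into a graphic matroid.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $y(A)=\sum_{e\in A}y_e$, and $z_+=\max\{z,0\}$. For $y\in[0,1]^E$, the random set $R(y)$ contains each $e$ independently with probability $y_e$.

Let $\mathcal M$ be a loopless matroid on $E$, with $|E|=m$, rank function $\rho$, and rank at most $r$. A *flat* is a set $F$ with $\operatorname{span}(F)=F$, and $\mathcal M/F$ denotes contraction.

The *$k$-fold union* $\mathcal M^k$ consists of the sets that can be partitioned into $k$ independent sets. It is a matroid, and its rank can be computed in polynomial time from an independence oracle for $\mathcal M$ (Schrijver 2003, Chapter 42). Let $\mathcal P_k$ be the convex hull of the characteristic vectors of its independent sets. Every $y\in\mathcal P_k$ is $k$ times a convex combination of characteristic vectors of independent sets of $\mathcal M$. In particular,

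$$y(A)\le k\rho(A)\qquad\text{for all }A\subseteq E.\tag{1}$$

**Parallel copies.** Add to $\mathcal M$ a set $\hat e$ of $k$ new parallel copies of each element $e$, and put $\hat A=\bigcup_{e\in A}\hat e$. Let $\operatorname{rk}$ and $\operatorname{cl}$ denote rank and closure in the $k$-fold union of this enlarged matroid. Its restriction to $E$ is $\mathcal M^k$. The copies never arrive, and serve only to reserve capacity.

**Observation 1.**

(a) If $e\in\operatorname{span}(A)$, then $\{e\}\cup\hat e\subseteq\operatorname{cl}(\hat A)$.

(b) If $A,C\subseteq E\setminus\{e\}$ and $e\in\operatorname{cl}(C\cup\hat A)$, then $\hat e\subseteq\operatorname{cl}(C\cup\hat A)$.

For (a), both $\hat A$ and $\hat A\cup\{e\}\cup\hat e$ have rank $k\rho(A)$. For (b), exchanging $e$ with one of its copies is an automorphism that fixes $C\cup\hat A$.

## 3 Fully Dynamic Online Selection with Hidden Activity Times

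Elements arrive one at a time, at distinct times $s_e\in[m]$ fixed in advance. Element $e$ has an activity time $d_e\in\{0,\dots,m\}$. The set of *active* elements at time $t$ is

$$E_t=\{e: s_e\le t\le s_e+d_e\}.$$

A set $S$ is *temporally feasible* if $S\cap E_t$ is independent in $\mathcal M^k$ for every $t$.

We consider two models. In the *adversarial* model, the $d_e$ are fixed in advance and are unknown to the algorithm. In the *stochastic* model, they are independent random variables with known distributions.

**Definition 1 (Valid point).** The *load* of $x\in[0,1]^E$ at time $t$ is the vector $x^t$ with $x^t_e=x_e\Pr[e\in E_t]$. The point $x$ is *valid* if $x^t\in\mathcal P_k$ for all $t$.

In the stochastic model, this is the usual fluid relaxation. In the adversarial model, every point in the convex hull of the temporally feasible sets is valid. That hull is the temporal polytope of Avadhanula et al. (2023).

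**Definition 2 (Dynamic OCRS).** Let $x$ be valid, and let $R(x)$ be independent of the activity times. A dynamic OCRS knows $\mathcal M$ and $k$. At time $t$, it learns $x^t$, which of its selected elements have left, the arriving element $e$, and whether $e\in R(x)$. It then decides irrevocably whether to select $e$. The selected set $S\subseteq R(x)$ must be temporally feasible. The scheme is *$\alpha$-selectable* if $\Pr[e\in S]\ge\alpha x_e$ for all $e$, on every such input.

Our scheme uses only this information. Our impossibility result holds even if the scheme knows $x$ and the arrival order in advance, and sees the departure of every element.

**Example 1.** Take the graphic matroid of the graph with paths $u\,w_i\,v$, for $i\in[n]$, and a final edge $uv$. The graph is a union of two forests, so $x=\frac12\mathbf 1$ is valid for $k=1$. Suppose that nothing leaves, and that we keep each element of $R(x)$ with probability $b$ and select greedily. Then $uv$ is blocked with probability $1-(1-b^2/4)^n$. Greedy selection therefore needs $b=O(n^{-1/2})$. A static OCRS does better by *protecting* $uv$, that is, by treating it as already selected. With hidden activity times, we cannot tell beforehand which elements will need protection.

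## 4 An OCRS for Hidden Activity Times

Throughout this section, $b=\frac1{12}r^{-1/(k+2)}$.

### 4.1 Protected Flats

We first show that a sparse sample is nearly feasible.

**Lemma 1.** *Let $\mathcal N$ be a matroid of rank at most $r$. Let $y$ have entries in $[0,\frac12]$ and satisfy $y(A)\le\beta\rho_{\mathcal N}(A)$ for all $A$. Then $R(y)$ can be made independent in $\mathcal N^k$ by deleting at most $r(2\beta)^{k+1}/(k+1)!$ elements in expectation.*

*Proof.* Give the elements independent uniform labels in $[0,1]$, and process $R(y)$ by increasing label. Put each element in the first of the sets $B_1,\dots,B_k$ that stays independent, and delete the element if there is none.

Let $B_j(u)$ be the content of $B_j$ just before label $u$. For $0\le j\le k$, let $n_j(u)$ be the expected number of sampled elements with label below $u$ that are placed in none of $B_1,\dots,B_j$. Then $n_0(u)\le2\beta ru$, and $\mathbb E|B_j(u)|\le n_{j-1}(u)$ for $j\ge1$.

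For $j\ge1$, an element counted by $n_j$ is spanned by $B_j$ when it is processed. Condition on $e$ being sampled with label $v$. The process before $v$ then has the same law as it has conditioned on $e$ not being processed before $v$. The latter event has probability $1-y_ev\ge\frac12$. Hence

$$n_j(u)\le2\int_0^u\sum_e y_e\Pr[e\in\operatorname{span}_{\mathcal N}B_j(v)]\,dv\le2\beta\int_0^u\mathbb E|B_j(v)|\,dv\le2\beta\int_0^u n_{j-1}(v)\,dv.$$

By induction, $n_j(u)\le r(2\beta u)^{j+1}/(j+1)!$. Take $j=k$ and $u=1$. ∎

For $y\in\mathcal P_k$, define a flat $\operatorname{Protect}(y)$ as follows. Start with $F=\emptyset$. While some $v\in E\setminus F$ satisfies

$$\Pr\big[\hat v\subseteq\operatorname{cl}(R(by)\cup\hat F)\big]>\tfrac14,\tag{2}$$

replace $F$ by $\operatorname{span}(F\cup\{v\})$. Ties are broken by a fixed rule. Here $v$ ranges over the whole ground set, including elements that have not arrived.

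**Lemma 2.** *Every flat $F$ reached by this procedure satisfies $bk\rho(F)\le\frac18$.*

*Proof.* Let $R=R(by)$ and

$$h(F)=\mathbb E\big[\,|R|+k\rho(F)-\operatorname{rk}(R\cup\hat F)\big].$$

We have $h(\emptyset)\ge0$. When $v$ is added, $k\rho(F)$ grows by $k$. By Observation 1(a), the last term becomes $\operatorname{rk}(R\cup\hat F\cup\hat v)$. It grows by at most $k$, and by (2) it is unchanged with probability more than $\frac14$. Therefore $h(F)\ge k\rho(F)/4$.

For an upper bound, write $y=k\sum_I\lambda_I\mathbf 1_I$, where $\lambda$ is a distribution on independent sets of $\mathcal M$. Each $I$ has a subset $I'$ that is independent in $\mathcal M/F$, with $|I\setminus I'|\le\rho(F)$. Put $y'=k\sum_I\lambda_I\mathbf 1_{I'}$, and couple the samples so that $R(by')\subseteq R$. Then $\mathbb E|R\setminus R(by')|\le bk\rho(F)$.

Apply Lemma 1 to $by'$ in $\mathcal M/F$, with $\beta=bk$. It gives a set $D\subseteq R$, independent in $(\mathcal M/F)^k$, with

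$$\mathbb E|R\setminus D|\le bk\rho(F)+r\frac{(2bk)^{k+1}}{(k+1)!}\le bk\rho(F)+r(6b)^{k+1}.$$

Add a different copy of a basis of $F$ to each of the $k$ parts of $D$. This shows that $\operatorname{rk}(R\cup\hat F)\ge|D|+k\rho(F)$, and so $h(F)\le\mathbb E|R\setminus D|$.

Since $b\le\frac1{12}$, the two bounds give $k\rho(F)/6\le r(6b)^{k+1}$. Thus $bk\rho(F)\le r(6b)^{k+2}=2^{-(k+2)}\le\frac18$. ∎

### 4.2 The Scheme

We compute the protected flat afresh at every step. An arriving element must leave room for exactly those elements whose current period of protection is longer than its own.

> **Algorithm 1: Protection by Seniority**
>
> Initialize $S\gets\emptyset$ and $F_0\gets\emptyset$. At each time $t$, with arriving element $e$:
>
> 1. Let $F_t\gets\operatorname{Protect}(x^t)$.
> 2. Let $\tau(e)\gets\max\{\tau\le t: e\notin F_\tau\}$.
> 3. Let $N_e\gets F_{\tau(e)}\cap F_{\tau(e)+1}\cap\dots\cap F_t$.
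> 4. If $e\in R(x)$, *mark* $e$ independently with probability $b$.
> 5. If $e$ is marked and $e\notin\operatorname{cl}\big((S\cap E_t)\cup\hat N_e\big)$, add $e$ to $S$.

**Theorem 1.** *In both models, Algorithm 1 is a $\frac1{24}r^{-1/(k+2)}$-selectable dynamic OCRS for $\mathcal M^k$. It has a polynomial-time implementation with the same guarantee, given an independence oracle for $\mathcal M$.*

*Proof.*

**Feasibility.** A selected element lies outside the closure of the active elements selected before it. Departures only shrink this set. Hence $S\cap E_t$ is always independent in $\mathcal M^k$.

**Selectability.** Let $R_t$ be the set of marked elements active at time $t$, with $R_0=\emptyset$. In both models, $R_t$ is distributed as $R(bx^t)$, and the flats $F_t$ are deterministic.

Fix $e$, and let $t=s_e$ and $\tau=\tau(e)$. Consider the events

- $\mathcal B_1$: $\ \hat e\subseteq\operatorname{cl}\big((R_\tau\setminus\{e\})\cup\hat F_\tau\big)$;
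- $\mathcal B_2$: $\ \tau<t$ and $(R_t\setminus\{e\})\cap F_{\tau+1}\ne\emptyset$.

Since $e\notin F_\tau$, the stopping rule of $\operatorname{Protect}$ gives $\Pr[\mathcal B_1]\le\frac14$. For $\tau=0$, this probability is zero because $e$ is not a loop. If $\tau<t$, then (1) and Lemma 2 give

$$\Pr[\mathcal B_2]\le b\,x^t(F_{\tau+1})\le bk\rho(F_{\tau+1})\le\tfrac18.$$

We claim that $e$ fails the closure test in step 5 only if $\mathcal B_1$ or $\mathcal B_2$ occurs. Suppose that it fails. Choose a minimal set $C$ of previously selected elements, active at time $t$, such that $e\in\operatorname{cl}(C\cup\hat N_e)$.

*Case 1: all elements of $C$ arrived by time $\tau$.* They are still active at $t\ge\tau$, so $C\subseteq R_\tau\setminus\{e\}$. Also $N_e\subseteq F_\tau$. By Observation 1(b), $\mathcal B_1$ occurs.

*Case 2: the last element $f$ of $C$ arrived at a time $u$ with $\tau<u<t$.* Put

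$$G=F_{\tau+1}\cap\dots\cap F_u.$$

Then $N_e\subseteq G$, and $e\in G$ by the maximality of $\tau$. The minimality of $C$, the exchange property of closure, and Observation 1(a) give

$$f\in\operatorname{cl}\big((C\setminus\{f\})\cup\hat N_e\cup\{e\}\big)\subseteq\operatorname{cl}\big((C\setminus\{f\})\cup\hat G\big).\tag{3}$$

All elements of $C\setminus\{f\}$ were selected and active when $f$ arrived. If $f\notin G$, then $\tau(f)\ge\tau+1$, and so $N_f\supseteq G$. By (3), the algorithm would have rejected $f$. Hence $f\in G\subseteq F_{\tau+1}$. Since $f\in R_t\setminus\{e\}$, event $\mathcal B_2$ occurs.

This proves the claim. The event $\mathcal B_1\cup\mathcal B_2$ is independent of whether $e$ is marked. Therefore $\Pr[e\in S]\ge\frac58bx_e\ge\frac12bx_e$.

**Running time.** We may assume $k\le m$, since otherwise every set is feasible. The algorithm evaluates at most $m^2(m+1)$ probabilities of the form (2). Estimate each from $O(\log m)$ fresh simulated samples. By Hoeffding's inequality, all estimates are within $\frac1{32}$ of the truth, except with probability $\frac1{16}$. Add $v$ when its estimate exceeds $\frac9{32}$.

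Condition on simulations for which all estimates are accurate. Every added element then satisfies (2), so Lemma 2 applies, and $\Pr[\mathcal B_1]\le\frac5{16}$. The total failure probability is at most $\frac5{16}+\frac18+\frac1{16}=\frac12$. Feasibility does not depend on the estimates. ∎

The analysis also covers objectives with diminishing returns. The proof of the following corollary is in Appendix A.

**Corollary 1.** *For every monotone submodular $g$ with $g(\emptyset)=0$, Algorithm 1 satisfies $\mathbb E[g(S)]\ge\frac1{24}r^{-1/(k+2)}\,\mathbb E[g(R(x))]$.*

## 5 Optimality of the Scheme

In Example 1, a scheme can avoid selecting both edges of a path $u\,w_i\,v$. We now hide each path inside a large star. The scheme must choose among the edges of the star before it learns which of them will stay.

**Theorem 2.** *For all $r,k\ge1$, and in both models, there is a graphic matroid $\mathcal M$ of rank at most $r$ such that every $\alpha$-selectable dynamic OCRS for $\mathcal M^k$ has $\alpha\le15\,r^{-1/(k+2)}$. In the adversarial model, this holds even if $x$ is promised to lie in the temporal polytope. The same statements hold for a transversal matroid.*

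*Proof.* Let $\gamma=r^{-1/(k+2)}$. We may assume $\gamma<\frac1{15}$. Put $n=\lceil k/\gamma\rceil$ and $T=r-n$. Since $r\ge15^{k+1}/\gamma$, we have $2k\le n\le2k/\gamma\le r/2$. In particular, $T\ge r/2$.

**Construction.** Take the complete bipartite graph between $n$ *core* vertices and $T$ *hubs*, and let $x=\frac13\mathbf 1$. In phase $i\in[T]$, the $n$ edges of hub $i$ arrive consecutively. All of them stay active until the phase ends. Then the *short* edges leave, while the *long* edges stay until the end of the input.

- In the adversarial model, we draw the input at random. The long edges of each hub form an independent, uniformly random set of size $k+1$.
- In the stochastic model, each edge is long independently with probability $2k/n$.

**Validity.** In the adversarial model, give the long edges of each hub the colors $1,\dots,k+1$, and give all short edges color $0$. At any time, the active edges of color $0$ form a star. In every other color, each hub has degree at most one. Thus the active edges of each color form a forest, and any $k$ of the $k+2$ colors form a temporally feasible set. The temporal polytope is downward-closed and contains $\frac k{k+2}\mathbf 1$, so it contains $x$.

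In the stochastic model, during phase $i$ we have

$$x^t\le\tfrac13\,\mathbf 1_{\text{star of hub }i}+\tfrac23\cdot\tfrac kn\,\mathbf 1.$$

The star is a forest. The vector $\frac kn\mathbf 1$ is the mean of a random set with $k$ edges at each hub, and such a set is a union of $k$ forests. Hence $x^t\in\mathcal P_k$.

**Selectability.** Call a hub *heavy* if at least $k+1$ of its long edges are selected, and let $H$ be the number of heavy hubs. All long edges are active at the last step. A union of $k$ forests on the core and the heavy hubs has at most $k(n+H)$ edges. Therefore $(k+1)H\le k(n+H)$, that is,

$$H\le kn.\tag{4}$$

Let $A_i$ be the set of edges selected in phase $i$. Selectability gives $\mathbb E|A_i|\ge\alpha n/3$. The set $A_i$ is independent of which edges of hub $i$ are long, because none of them leaves during the phase.

In both models, hub $i$ has at least $k+1$ long edges with probability at least $\frac12$. In the stochastic model, this is because a binomial variable with integer mean $2k$ has median $2k$. Given this event, a uniformly random $(k+1)$-subset of the long edges is a uniformly random $(k+1)$-subset of the star. By Jensen's inequality and $k/n\le\gamma$,

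$$\Pr[i\text{ is heavy}]\ge\frac12\,\mathbb E\,\frac{\binom{|A_i|}{k+1}}{\binom n{k+1}}\ge\frac12\,\mathbb E\left[\Big(\frac{|A_i|-k}n\Big)_+^{k+1}\right]\ge\frac12\Big(\frac\alpha3-\gamma\Big)_+^{k+1}.$$

Summing over the $T\ge r/2$ hubs and using (4), we obtain

$$\Big(\frac\alpha3-\gamma\Big)_+^{k+1}\le\frac{4kn}r\le8k^2\gamma^{k+1}\le(4\gamma)^{k+1}.$$

Hence $\alpha\le15\gamma$.

**Transversal matroids.** Regard each vertex as an agent, and each edge as a ticket that either endpoint can serve. The resulting transversal matroid has rank at most $n+T=r$. Forests are independent in it, so $x$ remains valid. A feasible set of tickets on $n+H$ agents has size at most $k(n+H)$, so (4) still holds. ∎

The two theorems also determine, up to a logarithmic factor, how many colors are needed to maintain a partition into independent sets without ever recoloring an element. The proof is in Appendix A.

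**Corollary 2.** *Suppose that an oblivious adversary inserts and deletes elements, keeping the active set a union of $q$ independent sets. Elements can be colored irrevocably on arrival with $O(q\,r^{1/3}\log m)$ colors so that, with probability at least $1-1/m$, the active elements of each color are always independent. For graphic matroids and $q=3$, this requires $\Omega(r^{1/3})$ colors.*

## 6 Fully Dynamic Prophet Inequalities

We now give each element a nonnegative weight $w_e$ of finite mean, revealed on arrival. The pairs $(w_e,d_e)$ are independent across elements. Their distributions and the arrival order are known. The goal is to maximize the expected weight selected.

The *prophet* is the best policy that sees all weights in advance but, like the algorithm, observes departures only as they occur. We denote its expected value by $\mathrm{OPT}$. For deterministic activity times, this is the expected offline optimum.

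### 6.1 No Constant Ratio for Matroids

**Theorem 3.** *For every prime $q$, there is an instance on a graphic matroid, with $k=1$, known deterministic activity times, and $m\le\exp(O(q^3\log q))$ elements, on which every online algorithm obtains at most $\frac{12}q\,\mathrm{OPT}$.*

*Proof.* Let $L=q^2$ and $K=q^q$, and let $V=\mathbb F_q^q\times\mathbb F_q$. The set $V$ consists of $K$ *groups* $\{g\}\times\mathbb F_q$. For an affine function $\varphi:\mathbb F_q^q\to\mathbb F_q$, let $A_\varphi=\{(g,\varphi(g)):g\in\mathbb F_q^q\}$. This set contains one point of each group. If $\varphi$ is uniform among the $Kq$ affine functions, then points in distinct groups belong to $A_\varphi$ pairwise independently, each with probability $1/q$.

**Construction.** The *core* vertices are the points of $V^L$. We organize the edges in a tree. Its nodes at level $j\in[L]$ are the sequences $\omega=(\varphi_1,\dots,\varphi_{j-1})$ of affine functions. For such a node, let

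$$U_\omega=A_{\varphi_1}\times\dots\times A_{\varphi_{j-1}}\times V^{L-j+1}.$$

Partition $U_\omega$ into *lines* by fixing all coordinates except the $j$-th. Each line is a copy of $V$, and so is divided into groups. For each line, create $K$ new *hubs*, each adjacent to every vertex of the line. These are the hubs and edges of $\omega$. There are $|U_\omega|/q=K^Lq^{L-j}$ such hubs.

Let $H_j$ be the total number of hubs at level $j$. Each edge at level $j$ independently has weight $1/(qH_j)$ with probability $1/q$, and weight $0$ otherwise.

Nodes are visited in depth-first order. The edges of a node arrive at its first visit. They stay active until the last edge of its subtree has arrived. A set is therefore temporally feasible exactly when its edges along every root-to-leaf path form a forest. The number of edges is at most $L(Kq)^{2L}=\exp(O(q^3\log q))$.

**The prophet.** Call a group *full* for a hub if all $q$ edges between them have positive weight. This has probability $1/K$, so a hub has a full group with probability at least $\frac12$. Let each such hub propose to a uniformly random full group. Each group of a line receives a proposal with probability at least $1-(1-\frac1{2K})^K>\frac13$. The prophet accepts one proposal for each such group and selects its $q$ edges. This yields expected weight at least $\frac13$ per level.

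To check feasibility, fix $\varphi_1,\dots,\varphi_L$. Put

$$U_j=A_{\varphi_1}\times\dots\times A_{\varphi_{j-1}}\times V^{L-j+1},\qquad j\in[L+1].$$

Suppose that the selected edges along the corresponding path contain a cycle. Let $j$ be the least level on the cycle, and take a level-$j$ hub on it. Its two neighbors on the cycle lie in one group, so one of them, say $v$, is outside $U_{j+1}$. Along this path, $v$ has only one selected edge of level $j$ and no edge of a later level. This is a contradiction. Hence $\mathrm{OPT}\ge L/3$.

**The algorithm.** We may assume that the algorithm selects only edges of positive weight. For a hub $h$, let $n_h$ be the number of groups that its selected edges reach. Let $\nu_j$ be the average of $\mathbb E[n_h]$ over the hubs at level $j$.

When the first edge from a hub to a group is selected, the expected number of later positive edges between them is at most one. The expected number of selected edges at $h$ is thus at most $2\,\mathbb E[n_h]$. Hence

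$$\mathrm{ALG}\le\frac2q\sum_{j=1}^L\nu_j.\tag{5}$$

Now fix a run of the algorithm. Draw $\varphi_1,\dots,\varphi_L$ independently and uniformly, and define $U_j$ as above. For a hub $h$ on the resulting path, let $D_h$ be its number of selected edges into $U_{L+1}$. These edges form a forest, so

$$\sum_h(D_h-1)_+\le|U_{L+1}|=K^L.\tag{6}$$

Condition on $\varphi_1,\dots,\varphi_{j-1}$, and take a hub $h$ of that node with $n_h\ge1$. Choose one selected neighbor in each of its $n_h$ groups. Let $X$ count those whose $j$-th coordinate is in $A_{\varphi_j}$. Since $X\le n_h$, pairwise independence gives

$$\mathbb E(X-1)_+\ge\frac{\mathbb E[X(X-1)]}{n_h}=\frac{n_h-1}{q^2}.$$

With probability $q^{-(L-j)}$, independently of $X$, the later coordinates of the line of $h$ lie in $A_{\varphi_{j+1}},\dots,A_{\varphi_L}$. In that case $D_h\ge X$. Therefore

$$\mathbb E(D_h-1)_+\ge q^{-(L-j)}\,\frac{n_h-1}{q^2},$$

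which also holds when $n_h=0$.

The level-$j$ node of the path is uniform and has $K^Lq^{L-j}$ hubs. Taking expectations in (6), over the path and the run, gives $\sum_j(\nu_j-1)\le q^2=L$. By (5), $\mathrm{ALG}\le4L/q\le\frac{12}q\,\mathrm{OPT}$. ∎

### 6.2 A Polylogarithmic Ratio for All Packing Constraints

A *packing constraint* is any downward-closed family of sets. Temporal feasibility now requires $S\cap E_t$ to belong to this family for every $t$. The next result shows that the polynomial loss of Theorem 2 can be avoided when we compare with the prophet directly. Its proof is in Appendix B.

**Theorem 4.** *For every packing constraint, with hidden stochastic activity times, there is an online policy with expected weight $\Omega(\log\log m/\log^2m)\cdot\mathrm{OPT}$.*

We do not claim that this policy runs in polynomial time.

## 7 Conclusion and Future Work

When activity times are hidden until they end, the optimal selectability for $k$-fold unions of rank-$r$ matroids is $\Theta(r^{-1/(k+2)})$. The loss against the prophet is unbounded but at most polylogarithmic.

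Several questions remain. Theorems 3 and 4 leave the exponent of the logarithm for matroids between $1/3$ and $2$, and we do not know an efficient polylogarithmic policy for hidden activity times. Theorem 2 relies on activity times staying hidden after selection, so it does not determine the optimal selectability when they are revealed earlier. Finally, Theorem 1 assumes that the arrival order does not depend on the samples, and it would be interesting to weaken this assumption.

## Appendix A: Omitted Proofs from Sections 4 and 5

*Proof of Corollary 1.* We use the correlation argument of Chekuri, Vondrák, and Zenklusen (2014). Let $R$ be the set of all marked elements, and let $R_{<e}$ be those that arrive before $e$. Let $Q\subseteq S$ consist of the marked elements for which neither $\mathcal B_1$ nor $\mathcal B_2$ occurs. By monotonicity and submodularity,

$$g(S)\ge g(Q)\ge\sum_{e\in Q}\big(g(R_{<e}\cup\{e\})-g(R_{<e})\big).$$

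Condition on $e\in R$. Both $\Pr[e\in Q\mid R]$ and the marginal value of $e$ are nonincreasing functions of $R\setminus\{e\}$. Harris's inequality therefore gives $\mathbb E[g(S)]\ge\frac12\mathbb E[g(R(bx))]$. The function $c\mapsto\mathbb E[g(R(cx))]$ is concave on $[0,1]$ and vanishes at $0$. So the last expression is at least $\frac b2\mathbb E[g(R(x))]$. ∎

*Proof of Corollary 2.* The point $x=\frac1q\mathbf 1$ is valid for $k=1$. Run $\lceil48\,q\,r^{1/3}\ln m\rceil$ independent copies of Algorithm 1, each drawing its own $R(x)$. Color each element by the first copy that selects it. A given element is missed with probability at most $m^{-2}$.

Conversely, take an algorithm that succeeds with $\ell$ colors with probability at least $\frac12$. Choose a color uniformly at random. Select each element of $R(x)$ that receives this color, whenever this is feasible. Each $e$ is then selected with probability at least $x_e/(2\ell)$. For $k=1$, the active sets of the adversarial inputs in Theorem 2 are unions of three forests. The proof of that theorem gives $\ell\ge r^{1/3}/30$. ∎

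## Appendix B: Omitted Proof from Section 6

*Proof of Theorem 4.* The reduction to weight classes is standard (Rubinstein 2016), and the use of a moment generating function follows Zhang (2026). Inequality (8) is the step that handles random departures.

We may assume that all singletons are feasible and that $\mathrm{OPT}>0$. We may also assume that $m$ is large, since selecting only the element of largest mean gives $\mathrm{OPT}/m$. Name the elements $1,\dots,m$ in order of arrival.

**Reduction to one weight class.** Weights below $\mathrm{OPT}/(4m)$ contribute at most $\mathrm{OPT}/4$. Since $\mathbb E\max_ew_e\le\mathrm{OPT}$, some weight exceeds $2\,\mathrm{OPT}$ with probability at most $\frac12$. By independence, selecting the first such element earns at least half of the expected sum of these large weights.

The remaining weights fall into $O(\log m)$ intervals, in each of which weights differ by a factor of at most two. Fix one interval $B$. Let $\mathrm{OPT}_B$ be the largest expected *number* of elements with weight in $B$ that a prophet can select. It suffices to select $\Omega(\log\log m/\log m)\cdot\mathrm{OPT}_B$ such elements in expectation.

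**The policy.** Let $h_t$ be the history of weights, decisions, and observed departures just before $w_t$ is revealed. Let $W(h_t;w_{\ge t})$ be the prophet's optimal expected future count, starting from $h_t$. Put $\lambda=\ln\ln m$ and

$$\Psi(h_t)=\ln\mathbb E_{w_{\ge t}}\exp\big(\lambda W(h_t;w_{\ge t})\big).$$

Then $\Psi(h_1)\ge\lambda\,\mathrm{OPT}_B$ by Jensen's inequality, and $\Psi(h_{m+1})=0$.

Call element $t$ *eligible* if $w_t\in B$ and selecting it is feasible. Write $a=0$ for rejecting $t$ and, if $t$ is eligible, $a=1$ for selecting it. Given $(h_t,w_t,a)$, the law of $h_{t+1}$ does not depend on $w_{>t}$. Define

$$Q_a(w_{>t})=\mathbb E_{h_{t+1}}\big[W(h_{t+1};w_{>t})\mid h_t,w_t,a\big],\qquad Z_a=\mathbb E_{w_{>t}}\exp(\lambda Q_a).$$

A rejected element has no effect on the future, so $Q_0$ and $Z_0$ do not depend on $w_t$. Moreover, $Q_1\le Q_0$. Indeed, a prophet who rejects $t$ can simulate its activity time and behave as if it had been selected. This is feasible by downward closure.

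Our policy selects $t$ exactly when $t$ is eligible and $Z_1\ge Z_0/m^2$.

**Analysis.** Let $p_t$ be the probability of selecting $t$ given $h_t$, and let $\pi_t=\Pr[w_t\in B]$. Note that $\pi_t\le\mathrm{OPT}_B$.

The value $W$ equals $\max\{Q_0,1+Q_1\}$ if $t$ is eligible, and $Q_0$ otherwise. Bound the exponential of the maximum by the sum of the exponentials. Using $\exp(\lambda)=\ln m$, $Z_1\le Z_0$, and $\ln(1+z)\le z$, we get

$$\Psi(h_t)\le\ln Z_0+(\ln m)\,\mathbb E_{w_t}\Big[\mathbf 1\{t\text{ eligible}\}\frac{Z_1}{Z_0}\Big]\le\ln Z_0+(\ln m)\Big(p_t+\frac{\pi_t}{m^2}\Big).\tag{7}$$

The map $f\mapsto\ln\mathbb E_{w_{>t}}\exp(f)$ is convex. Applying Jensen's inequality over $h_{t+1}$ gives

$$\mathbb E[\Psi(h_{t+1})\mid h_t,w_t,a]\ge\ln Z_a.\tag{8}$$

By the selection rule, it follows that $\mathbb E[\Psi(h_{t+1})\mid h_t]\ge\ln Z_0-2p_t\ln m$. Subtract this from (7), take expectations, and sum over $t$. Writing $\mathrm{ALG}_B=\sum_t\mathbb E[p_t]$, we obtain

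$$\lambda\,\mathrm{OPT}_B\le3(\ln m)\,\mathrm{ALG}_B+\frac{\ln m}m\,\mathrm{OPT}_B.$$

Hence $\mathrm{ALG}_B\ge\frac{\ln\ln m-1}{3\ln m}\,\mathrm{OPT}_B$, as required. ∎
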